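\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title[Generic noise and backward degenerate equations]{Generic Noise and Null Controllability of Autonomous Backward Stochastic Degenerate Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
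We consider backward stochastic degenerate parabolic equations in any dimension, driven by one Brownian motion, with deterministic and time-independent coefficients. The zero-order noise coefficient $c(x)$ is generic: the positive results hold for almost every $c$ with respect to a class of Gaussian measures, some of which are carried by $C^\infty$. For operators satisfying the parabolic H\"ormander condition on a closed manifold, we prove that null controllability from a measurable set in time $T$ holds if and only if the associated diffusion, from every starting point, spends positive expected time in that set before $T$. One scalar control is then enough. For divergence form operators on a bounded connected Lipschitz domain, with a measurable symmetric matrix comparable to the $K$-th power of the distance to a part of the boundary, we prove that null controllability by a scalar control, with any nonzero profile and in any time, holds if and only if $K<2$. Both statements are false without noise. They follow from a theorem on semigroups with polynomial smoothing, proved by Wiener chaos and an anticoncentration estimate. An example shows that the exceptional coefficients can form a residual set.
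\end{abstract}
\maketitle

\section{Introduction and main results}

A degenerate parabolic equation can fail to be null controllable for two reasons. The underlying diffusion may be unable to bring mass to the control region in the time allowed. Or mass arrives, but oscillating solutions cancel there almost completely. The first obstruction is a geometric property of the diffusion. The second depends on fine features of the operator, and it is responsible for most of the known failures in dimension two and higher.

The purpose of this paper is to show that, for autonomous backward stochastic equations, a generic noise coefficient removes the second obstruction. This allows us to decide null controllability for two large classes of degenerate operators, including operators for which the deterministic equation is not even approximately controllable.

We study the backward equation
\begin{equation*}\label{BSDE}\tag{BSDE}
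\begin{cases}
dz+(\LL z+c\,k)\,dt=\mathcal Bv\,dt+k\,dW(t)&\text{in }(0,T)\times D,\\
z(T)=z_T&\text{in }D,
\end{cases}
\end{equation*}
together with its adjoint
\begin{equation*}\label{FSDE}\tag{FSDE}
dy=\LL^*y\,dt+c\,y\,dW(t),\qquad y(0)=u.
\end{equation*}
Here $D$ is a nonempty open subset of a closed smooth Riemannian manifold $\M$ of dimension $n\geq1$. A bounded domain of $\R^n$ is viewed as a subset of a large flat torus. The operator $\LL$ generates a strongly continuous semigroup $(P_t)$ on $H=L^2(D;\R)$, and $c\in L^\infty(D)$. The process $W$ is a real Brownian motion on $(\Omega,\mathcal F,\PP)$ with augmented natural filtration $(\mathcal F_t)$. We use two kinds of controls:
\begin{itemize}
\item a \emph{distributed control} in a measurable set $\OO\subset D$: $\mathcal Bv=\one_\OO v$ with $v\in L^2_{\mathcal F}(0,T;H)$;
\item a \emph{scalar control} with profile $g\in H$: $\mathcal Bv=g(x)v(t)$ with $v\in L^2_{\mathcal F}(0,T;\R)$.
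\end{itemize}
The equation is \emph{null controllable} in time $T$ if every $z_T\in L^2(\Omega,\mathcal F_T;H)$ admits a control with $z(0)=0$. The \emph{cost} $C_T$ is the least constant for which this can be done with $\|v\|\leq C_T\|z_T\|$.

The words ``almost every $c$'' have the following meaning. Let $(e_j)_{j\geq1}$ be a real orthonormal basis of eigenfunctions of $-\Delta$ on $\M$, ordered by nondecreasing eigenvalue. Fix any $c_0\in L^\infty(D)$ and any numbers $q_j$ such that, for some $C_q>0$,
\begin{equation}\label{q}
\sum_j q_j\|e_j\|_\infty<\infty,\qquad q_j\geq\exp\bigl(-C_q\log^2(j+1)\bigr).
\end{equation}
With independent standard Gaussian variables $\gamma_j$ on an auxiliary space, whose probability is denoted by $\mathbf P$, set
\begin{equation}\label{c}
c=c_0+\sum_jq_j\gamma_je_j .
\end{equation}
A statement holds for \emph{almost every $c$} if it holds $\mathbf P$-almost surely, for each such choice of $c_0$ and $(q_j)$. The coefficient is drawn once and is a deterministic function of $x$ in \eqref{BSDE}. The choice $c_0=0$, $q_j=\varepsilon\exp(-\log^2(j+1))$ gives a noise coefficient of class $C^\infty$ and of arbitrarily small intensity.

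Null controllability of uniformly parabolic backward equations was proved with Carleman estimates by Barbu, R\u a\c scanu and Tessitore \cite{BRT} and by Tang and Zhang \cite{TZ}. Liu and Yu \cite{LY} obtained such estimates for $(x^\alpha y_x)_x$ on an interval. Baroun, Fadili, Khchine and Maniar \cite{BFKM}, whose work is our starting point, treated \eqref{BSDE} for $(a(x)y_x)_x$ with a weakly or strongly degenerate coefficient satisfying $xa'\leq Ka$, $K<2$. Yu and Zhang \cite{YZ} recently treated semilinear equations with $a=x^\alpha$. Yan, Wu, Lu and Wang \cite{YWLW} controlled a forward stochastic Grushin equation from a strip touching the degeneracy. In these works the noise is a perturbation that the weight has to absorb. A method that works for every bounded $c$ works for $c=0$, and so it is confined to operators whose deterministic equation is controllable.

That restriction is severe. For $\partial_1^2+|x_1|^{2\gamma}\partial_2^2$, null controllability fails in every time if $\gamma>1$ and the control region stays away from $\{x_1=0\}$ \cite{BCG}, and also if $\gamma=1$ and the control region misses a horizontal strip \cite{K1}. There are similar failures for Kolmogorov-type and fractional heat equations \cite{K2}. In dimension $n\geq3$, a uniformly elliptic operator with H\"older coefficients can have a compactly supported eigenfunction \cite{Fil}. Scalar controls are ruled out by M\"untz's theorem as soon as the reciprocals of the eigenvalues are not summable; see \cite{Mil06}.

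It is known that noise can help. In finite dimension, the coefficient of $k$ enters Peng's rank condition \cite{Peng}, and Fadili \cite{Fad} proved a word-rank condition of this kind for backward heat systems with constant couplings. L\"u and Liao \cite{LL} showed that noise can restore unique continuation for wave equations. Our argument also rests on words, formed here from $c$ and $P_t$. The main task is to prove that they span the state space with bounds good enough for null controllability.

Our first result concerns hypoelliptic operators. Let $X_0,\dots,X_r$ be smooth vector fields on $\M$ satisfying the parabolic H\"ormander condition
\begin{equation}\label{Hor}
\operatorname{Lie}(X_0-\partial_t,X_1,\dots,X_r)\ \text{ has rank $n+1$ at each point of }\R\times\M .
\end{equation}
Let $\xi^x_t$ be the diffusion with generator $\LL_0=\sum_{j=1}^rX_j^2+X_0$ started at $x$.

\begin{theorem}[Hypoelliptic equations]\label{thmA}
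Assume \eqref{Hor}. Let $D=\M$, $b\in L^\infty(\M)$, $\LL=\LL_0+b$, and let $\OO\subset\M$ be measurable. For almost every $c$ and every $T>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] \eqref{BSDE} is null controllable in time $T$ by a scalar control with profile $\one_\OO$;
\item[(b)] \eqref{BSDE} is null controllable in time $T$ by a distributed control in $\OO$;
\item[(c)] $\displaystyle\int_0^T\PP(\xi^x_t\in\OO)\,dt>0$ for every $x\in\M$.
\end{enumerate}
The implications \textup{(a)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(c)} hold for every $c\in L^\infty(\M)$.
\end{theorem}

This identifies the minimal control time. If $\OO$ is open, the support theorem \cite{SV} shows that (c) holds exactly when every point can be steered into $\OO$ before time $T$ by the ordinary control system $\dot x=X_0(x)+\sum_j\alpha_j(t)X_j(x)$. For example, take $\LL=\partial_2^2+\cos x_2\,\partial_1$ on $\mathbb T^2=(\R/2\pi\mathbb Z)^2$ and $\OO=I\times I'$, with nonempty open arcs $I,I'$. For almost every $c$, null controllability holds if and only if $T>\pi-|I|/2$. If instead $\M$ is connected and $X_1,\dots,X_r$ alone are bracket generating, the transition density is positive \cite{Bony}. Then (c) holds for every $T>0$ and every set of positive measure, however many brackets are needed.

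The second result concerns the boundary degeneracy of \cite{BFKM}, now in any dimension and with no regularity of the coefficient. Let $D\subset\R^n$ be a bounded connected Lipschitz domain, let $\Gamma\subset\partial D$ be closed and nonempty, and put $d=\dist(\cdot,\Gamma)$. Let $a$ be a measurable symmetric matrix field such that, for some $K\geq0$ and $C_a\geq1$,
\begin{equation}\label{a}
C_a^{-1}d(x)^K I\leq a(x)\leq C_a\,d(x)^KI\quad\text{for almost every }x\in D.
\end{equation}
Given a closed, possibly empty, set $\Gamma_0\subset\partial D$, let $V$ be the closure of the functions vanishing near $\Gamma_0$ in the Hilbert space
$\{u\in H\cap H^1_{\rm loc}(D):d^{K/2}\nabla u\in L^2(D)\}$.
For $b\in L^\infty(D)$, let $\LL=\operatorname{div}(a\nabla\cdot)+b$ be the self-adjoint operator such that $-\LL$ has the form $\mathfrak a(u)=\int_D(a\nabla u\cdot\nabla u-bu^2)$ on $V$. This covers Dirichlet, weighted Neumann and mixed conditions.

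\begin{theorem}[Boundary degeneracy with measurable coefficients]\label{thmB}
Let $\LL$ be as above, with $a$ satisfying \eqref{a}.
\begin{enumerate}
\item[(i)] Let $K<2$. For almost every $c$, every profile $g\neq0$ and every $T>0$, \eqref{BSDE} is null controllable in time $T$ by a scalar control. For each $\varepsilon>0$ one has $C_T\leq\exp(CT^{-1-\varepsilon})$ for $T\leq1$, with $C=C(\LL,c,g,\varepsilon)$.
\item[(ii)] Let $K\geq2$. For every $c\in L^\infty(D)$ and every $T>0$, null controllability fails for scalar controls with any profile, and for distributed controls in any set at positive distance from $\Gamma$.
\end{enumerate}
\end{theorem}

Both theorems come from a general one. Elements of $H$ are extended by zero, $\|\cdot\|$ and $\la\cdot,\cdot\ra$ refer to $H$, and $H^s=H^s(\M)$. We assume that there are $s\in(0,\frac12)$, $p\geq1$ and $C>0$ such that, for $0<t\leq1$,
\begin{equation}\label{H}\tag{H}
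\begin{aligned}
\|P_t^*u\|_{H^s}&\leq Ct^{-p}\|u\|&&(u\in H),\\
\|u-P_tu\|&\leq Ct^{1/p}\|u\|_{H^s}&&(u\in H\cap H^s).
\end{aligned}
\end{equation}
The gain $s$ may be arbitrarily small and $p$ arbitrarily large. We call $\phi\in H\cap H^s$ \emph{admissible} if $\int_D|\phi|^{-\beta}<\infty$ for some $\beta>0$.

\begin{theorem}[Semigroups with polynomial smoothing]\label{thmC}
Assume \eqref{H}.
\begin{enumerate}
\item[(i)] Let $g\in H$ and $T_0>0$. Suppose that $\phi=\int_0^{T_0}f(t)P_tg\,dt$ is admissible for some $f\in L^2(0,T_0)$. Then, for almost every $c$, \eqref{BSDE} is null controllable by a scalar control with profile $g$ in every time $T>T_0$.
\item[(ii)] Suppose that $\LL$ is self-adjoint and has a simple eigenvalue with an admissible eigenfunction $\phi$. Then, for almost every $c$, every profile $g\neq0$ and every $T>0$, \eqref{BSDE} is null controllable in time $T$ by a scalar control. For each $\varepsilon>0$ one has $C_T\leq\exp(CT^{-1-\varepsilon})$ for $T\leq1$, with $C=C(\LL,c,g,\varepsilon)$.
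\end{enumerate}
\end{theorem}

Neither locality nor unique continuation is assumed. For instance, (ii) applies with $\phi=1$ to $\LL=-(-\Delta)^\alpha$ on a connected $\M$, for every $\alpha>0$.

The exceptional set of coefficients may depend on $\LL$, and also on $\OO$ in Theorem \ref{thmA} and on $\phi$ in Theorem \ref{thmC}(i). It cannot be removed: Proposition \ref{meagre} gives an example in which it is residual in $C^\infty$. Our results therefore do not contain those of \cite{BFKM}, which allow adapted coefficients and need no genericity.

Section 2 collects the duality and chaos formulas. Section 3 proves the main estimate, an interpolation inequality for almost every $c$. Theorem \ref{thmC} is deduced in Section 4. Section 5 contains the proofs of Theorems \ref{thmA} and \ref{thmB} and the example. Two standard smoothing estimates are proved in the appendix. The value of the constant $C$ may vary between occurrences.

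\section{Preliminaries}

For bounded $c$, equations \eqref{FSDE} and \eqref{BSDE} have unique mild solutions \cite{DZ,HP}. They satisfy
\[
\E\la z_T,y(T)\ra-\la z(0),u\ra=\E\int_0^T\la \mathcal Bv,y\ra\,dt ,
\]
see \cite{LZ}. Since $z(0)$ is deterministic, the range inclusion lemma \cite[Part IV, Theorem 2.2]{Zab} shows, as in \cite{BFKM}, that null controllability with cost at most $C_T$ is equivalent to
\begin{equation}\label{obs}
\E\|y(T)\|^2\leq C_T^2\;\E\int_0^T\|\mathcal B^*y(t)\|^2dt\qquad\text{for all }u\in H .
\end{equation}
For a scalar control with profile $g$ we write
\[
[u]_T^2=\E\int_0^T\la y(t),g\ra^2dt .
\]

Iterating the mild formulation gives the orthogonal expansion
\begin{equation}\label{chaos}
y(t)=\sum_{l\geq0}\ \int_{0<t_1<\dots<t_l<t}P^*_{t-t_l}\,c\,P^*_{t_l-t_{l-1}}\cdots c\,P^*_{t_1}u\ dW(t_1)\cdots dW(t_l).
\end{equation}
The term $l=0$ is $P_t^*u$, so
\begin{equation}\label{mean}
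\E\|y(t)\|^2\geq\|P_t^*u\|^2 .
\end{equation}
If $P_t$ preserves positivity and $u\geq0$, the $l$-th integrand is bounded pointwise by $\|c\|_\infty^lP_t^*u$. In that case
\begin{equation}\label{dom}
\E\,y(t,x)^2\leq e^{t\|c\|_\infty^2}\,(P_t^*u)(x)^2\quad\text{for almost every }x .
\end{equation}

A \emph{filter} is an operator $F=\int_0^\tau f(t)P_t\,dt$ with $f\in L^2(0,\tau)$. Its \emph{duration} is $\tau$ and its \emph{size} is $\|f\|_{L^2}$. A \emph{chain} is a vector
\[
\zeta=F^{(l)}\,c\,F^{(l-1)}\cdots c\,F^{(0)}g,\qquad l\geq0,
\]
where the $F^{(i)}$ are filters. Its duration is the sum of their durations, and its size is the product of their sizes.

\begin{lemma}\label{lem:chain}
If a chain $\zeta$ has duration at most $T$ and size $S$, then $|\la u,\zeta\ra|\leq S\,[u]_T$ for all $u\in H$.
\end{lemma}
\begin{proof}
Apply It\^o's isometry to \eqref{chaos}, integrate in $t$, and use the time increments as variables. This gives
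\[
[u]_T^2=\sum_{l\geq0}\ \int_{\substack{r_0,\dots,r_l>0\\ r_0+\dots+r_l<T}}\la u,P_{r_l}\,c\,P_{r_{l-1}}\cdots c\,P_{r_0}g\ra^2\,dr_0\cdots dr_l .
\]
Keep one term of the sum and use the Cauchy--Schwarz inequality.
\end{proof}

Finally, let $\pr_L$ be the orthogonal projection of $L^2(\M)$ onto $\mathcal E_L=\operatorname{span}(e_1,\dots,e_L)$. By Weyl's law, for fixed $0\leq s_1\leq s_2$,
\begin{equation}\label{weyl}
\|u-\pr_Lu\|_{H^{s_1}}\leq CL^{-(s_2-s_1)/n}\|u\|_{H^{s_2}} .
\end{equation}

\section{Interpolation estimate for almost every noise coefficient}

In this section \eqref{H} holds and $\phi$ is a fixed admissible function. We construct a family of words in $c$ and show that, applied to $\phi$, they detect a given state except on an event of very small probability. A union bound over a net then treats all states together, as in the study of least singular values of random matrices \cite{RV}.

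The parameter $\lambda$ is a large integer. Constants may depend on $\M$, $D$, $\LL$, $\phi$ and $C_q$, but not on $\lambda$ or on the state. A positive sequence $X_\lambda$ is called \emph{moderate} if, for every $\eta>0$, one has $|\log X_\lambda|\leq\lambda^\eta$ for large $\lambda$. Set
\[
J=\Bigl\lceil\frac{\log\lambda}{\sqrt{\log\log\lambda}}\Bigr\rceil,\qquad m=3J,\qquad N=J^J,\qquad R=\exp(\log^3\lambda).
\]
For every fixed $A\geq1$ and all large $\lambda$,
\begin{equation}\label{sizes}
A^J\leq\lambda^{1/A},\qquad N\geq\lambda^A,\qquad N^{Am}\leq R .
\end{equation}
Define frequencies and times by
\[
\omega_j=R^{B^j},\qquad\tau_j=\omega_j^{-2p}\qquad(0\leq j\leq2J),\qquad B=\frac{2p^2+1}{s}.
\]
By \eqref{sizes}, $\omega_{2J}$ is moderate. Products of two moderate sequences are moderate, and if $X_\lambda$ is moderate, so are $X_\lambda^m$ and $\exp(C\log^2X_\lambda)$.

Let $S_j=\tau_j^{-1}\int_{\tau_j}^{2\tau_j}P_t\,dt$ and
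\[
F_0=S_0,\qquad F_j=S_j-S_{j-1}\quad(1\leq j\leq2J).
\]
These filters have operator norm at most $C$, duration at most $1/R$, and size at most $2\tau_{2J}^{-1/2}$. Let $\Sigma$ be the set of the $N$ maps from $\{1,\dots,J\}$ to itself. For $\sigma\in\Sigma$ and bounded functions $c_1,\dots,c_m$, define the word
\begin{equation}\label{word}
U_\sigma(c_1,\dots,c_m)=G_J\cdots G_1,\qquad G_i=F_0\,c_{3i}\,F_{J+\sigma(i)}\,c_{3i-1}\,F_i\,c_{3i-2},
\end{equation}
and write $U_\sigma(c)=U_\sigma(c,\dots,c)$. The map $U_\sigma$ is $m$-linear, and
\begin{equation}\label{wordnorm}
\|U_\sigma(c_1,\dots,c_m)\|\leq C^m\prod_l\|c_l\|_\infty .
\end{equation}
The states to be detected form the set
\[
\mathcal K_\lambda=\bigl\{P_{1/\lambda}^*u:\ \|u\|\leq1,\ \|P^*_{1/\lambda}u\|\geq\tfrac14\bigr\},
\]
which does not depend on $c$.

\begin{lemma}\label{lem:net}
There is $A_0$ such that, for large $\lambda$, the set $\mathcal K_\lambda$ has an $e^{-\lambda}$-dense subset with at most $\exp(\lambda^{A_0})$ elements.
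\end{lemma}
\begin{proof}
Let $t=\lambda^{-2}$ and $Q=\one_D(I-\pr_L)P_t^*$. By \eqref{H} and \eqref{weyl}, $\|Q\|\leq e^{-2}$ for some $L\leq C\lambda^{2pn/s}$. The operator $P_t^*-Q$ has rank at most $L$. Hence
\[
P_{1/\lambda}^*-Q^\lambda=\sum_{i=0}^{\lambda-1}(P_t^*)^i(P_t^*-Q)Q^{\lambda-1-i}
\]
has rank at most $\lambda L$, and its norm is at most $C$. Since $\|Q^\lambda\|\leq e^{-2\lambda}$, the image of the unit ball under $P^*_{1/\lambda}$ is covered by $(Ce^{2\lambda})^{\lambda L}$ balls of radius $2e^{-2\lambda}$. Pick a point of $\mathcal K_\lambda$ in each ball that meets it.
\end{proof}

Fix finitely many charts of $\M$, each defined on a neighborhood of $[-3,3]^n$, such that the cubes $(-1,1)^n$ cover $\M$.

\begin{lemma}\label{lem:cells}
For large $\lambda$ and every $w\in\mathcal K_\lambda$, there are smooth functions $0\leq\chi_\sigma\leq1$, $\sigma\in\Sigma$, with disjoint supports in the cube $[-2,2]^n$ of one chart, such that
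\[
\|\chi_\sigma\|_{C^i}\leq C_iN^{2i}\quad(i\geq0),\qquad|\la w,\chi_\sigma^m\phi\ra|\geq N^{-3n}.
\]
\end{lemma}
\begin{proof}
Let $q=2n/(n-2s)>2$. By \eqref{H} and Sobolev's inequality, $\|w\|_{L^q}\leq C\|w\|_{H^s}\leq C\lambda^p$. For $\delta>0$, the set
\[
E=\{x\in D:|\phi(x)|<\delta\ \text{ or }\ |w(x)|>1/\delta\}
\]
has measure at most $C(\delta^\beta+\delta^2)$. By H\"older's inequality, $\int_Ew^2\leq\frac1{32}$ if $\delta$ is a suitable fixed negative power of $\lambda$. On $D\setminus E$ we have $|w\phi|\geq\delta^2w^2$, so $\|w\phi\|_{L^1}\geq\delta^2/32$.

In a chart, let $G$ be the product of $w\phi$, the volume density, and a fixed cutoff supported in $(-3,3)^n$ and equal to $1$ on $[-2,2]^n$. For one of the charts and a fixed $A_1$,
\[
\int_{(-1,1)^n}|G|\geq\lambda^{-A_1},\qquad\|G\|_{L^{q/2}}\leq C\lambda^p,\qquad\|G(\cdot+x)-G\|_{L^1}\leq C\lambda^p|x|^s .
\]
The last bound holds because $G$ is a product of two functions of $H^s(\R^n)$.

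Take $\chi\in C_c^\infty(B(0,1))$ with $0\leq\chi\leq1$ and $\chi=1$ on $B(0,\frac12)$. Put $h=N^{-2}$ and
\[
\Phi(x)=\frac{\int G(x')\,\chi((x'-x)/h)^m\,dx'}{\int\chi(x'/h)^m\,dx'} .
\]
Then $\|\Phi\|_{L^{q/2}}\leq C\lambda^p$, and $\|\Phi-G\|_{L^1}\leq C\lambda^ph^s\leq\frac12\lambda^{-A_1}$ by \eqref{sizes}. So the integral of $|\Phi|$ over
\[
E'=\{x\in(-1,1)^n:|\Phi(x)|\geq2^{-n-2}\lambda^{-A_1}\}
\]
is at least $\frac14\lambda^{-A_1}$. H\"older's inequality gives $|E'|\geq\lambda^{-A_2}$ for a fixed $A_2$. A maximal $3h$-separated subset of $E'$ therefore has at least $C^{-1}\lambda^{-A_2}N^{2n}\geq N$ points. Label $N$ of them $x_\sigma$ and set $\chi_\sigma=\chi((\cdot-x_\sigma)/h)$. Then $|\la w,\chi_\sigma^m\phi\ra|\geq C^{-1}\lambda^{-A_1}h^n\geq N^{-3n}$.
\end{proof}

For $\nu\in\mathbb Z^{2J}$, the \emph{level} $\ell(\nu)$ is the largest $j$ with $\nu_j\neq0$, and $\ell(0)=0$. In a chart, set
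\[
Z_\nu(x)=\exp\Bigl(\mathrm i\,x_1\sum_{j=1}^{2J}\nu_j\omega_j\Bigr).
\]
The next lemma says that $F_j$ selects the oscillations of level $j$. Operators are extended to complex functions by linearity.

\begin{lemma}\label{lem:filter}
Let $f\in C^1$ be supported in the cube $[-2,2]^n$ of a chart, and let $\sum_j|\nu_j|\leq6$. Then, for $0\leq j\leq2J$,
\[
\bigl\|F_j(Z_\nu f\phi)-\one_{\{\ell(\nu)=j\}}Z_\nu f\phi\bigr\|\leq CR^{-1}\|f\|_{C^1}.
\]
\end{lemma}
\begin{proof}
For $\omega\in\R$,
\[
\|e^{\mathrm i\omega x_1}f\phi\|_{H^s}\leq C(1+|\omega|)\|f\|_{C^1},\qquad
\|e^{\mathrm i\omega x_1}f\phi\|_{H^{-s}}\leq C(1+|\omega|)^{-s}\|f\|_{C^1}.
\]
Both follow from $\|f\phi\|_{H^s}\leq C\|f\|_{C^1}$ and Peetre's inequality for the Fourier weights.

If $\ell(\nu)\leq j$, the frequency of $Z_\nu$ has modulus at most $6\omega_j$. The second part of \eqref{H} gives
\[
\|(I-S_j)(Z_\nu f\phi)\|\leq C\tau_j^{1/p}\omega_j\|f\|_{C^1}=C\omega_j^{-1}\|f\|_{C^1}.
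\]
If $\ell(\nu)>j$, the modulus is at least $\omega_{j+1}/2$. By duality, the first part of \eqref{H} gives $\|P_tu\|\leq Ct^{-p}\|u\|_{H^{-s}}$, so
\[
\|S_j(Z_\nu f\phi)\|\leq C\tau_j^{-p}\omega_{j+1}^{-s}\|f\|_{C^1}=C\omega_j^{-1}\|f\|_{C^1}.
\]
Since $\omega_j\geq R$, the claim follows by subtraction.
\end{proof}

We now construct coefficients on which the $N$ multilinear forms attached to $w$ are nearly diagonal. The map $\sigma$ is encoded in the resonant triples of frequencies of the coefficient $\psi_\sigma$.

\begin{lemma}\label{lem:diag}
There is a moderate sequence of integers $L=L_\lambda$ with the following property. For large $\lambda$ and every $w\in\mathcal K_\lambda$, there are real functions $\psi_\sigma\in\mathcal E_L$ and numbers $\kappa_\sigma$, with $\|\psi_\sigma\|_\infty\leq7J$ and $|\kappa_\sigma|\geq N^{-3n}$, such that
\begin{equation}\label{diag}
\Bigl|\la w,U_\sigma(\psi_{\sigma_1},\dots,\psi_{\sigma_m})\phi\ra-\kappa_\sigma\one_{\{\sigma_1=\dots=\sigma_m=\sigma\}}\Bigr|\leq R^{-1/2}
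\end{equation}
for all $\sigma,\sigma_1,\dots,\sigma_m\in\Sigma$.
\end{lemma}
\begin{proof}
Take the chart and the functions $\chi_\sigma$ of Lemma \ref{lem:cells}. With $(\mathbf e_j)$ the standard basis of $\mathbb Z^{2J}$, let
\[
\mathcal V_\sigma=\{\pm\mathbf e_j:1\leq j\leq2J\}\cup\{\pm(\mathbf e_i+\mathbf e_{J+\sigma(i)}):1\leq i\leq J\},\qquad
\psi^0_\sigma=\chi_\sigma\sum_{\nu\in\mathcal V_\sigma}Z_\nu .
\]
The function $\psi_\sigma^0$ is real and bounded by $6J$.

\emph{Action of one block.} Put $c_l=\psi^0_{\sigma_l}$ in \eqref{word}. Expand the three coefficients in $G_i$ and apply Lemma \ref{lem:filter} after each multiplication. For every $f\in C^1(\M)$ we obtain
\begin{equation}\label{block}
\bigl\|G_i(f\phi)-\mathsf n_i\,\chi_{\sigma_{3i-2}}\chi_{\sigma_{3i-1}}\chi_{\sigma_{3i}}f\phi\bigr\|\leq CJ^3N^2R^{-1}\|f\|_{C^1}.
\end{equation}
Here $\mathsf n_i\leq(6J)^3$ counts the triples $(\nu,\nu',\nu'')\in\mathcal V_{\sigma_{3i-2}}\times\mathcal V_{\sigma_{3i-1}}\times\mathcal V_{\sigma_{3i}}$ with
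\[
\ell(\nu)=i,\qquad\ell(\nu+\nu')=J+\sigma(i),\qquad\nu+\nu'+\nu''=0 .
\]

\emph{Action of the word.} Use \eqref{block} for $i=1,\dots,J$, starting from $f=1$. Each block has norm at most $CJ^3$, and each step multiplies the $C^1$ norm of $f$ by at most $CJ^3N^2$. Therefore
\begin{equation}\label{full}
\Bigl\|U_\sigma(\psi^0_{\sigma_1},\dots,\psi^0_{\sigma_m})\phi-\Bigl(\prod_{i=1}^J\mathsf n_i\Bigr)\Bigl(\prod_{l=1}^m\chi_{\sigma_l}\Bigr)\phi\Bigr\|\leq N^{Cm}R^{-1}.
\end{equation}
The supports are disjoint, so the main term vanishes unless all the $\sigma_l$ equal the same $\sigma'$.

In that case we compute $\mathsf n_i$. Write $j=\sigma(i)$. The first condition forces $\nu=\pm\mathbf e_i$. The other two force $\nu'$ and $\nu''$ to have level $J+j$. The elements of $\mathcal V_{\sigma'}$ of that level are $\pm\mathbf e_{J+j}$ and the vectors $\pm(\mathbf e_{i'}+\mathbf e_{J+j})$ with $\sigma'(i')=j$. Two of them add up to $-\mathbf e_i$ only if they are $\mathbf e_{J+j}$ and $-(\mathbf e_i+\mathbf e_{J+j})$, and this pair is available exactly when $\sigma'(i)=j$. Counting two orders and two signs, we find
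\[
\mathsf n_i=4\cdot\one_{\{\sigma'(i)=\sigma(i)\}}.
\]
Thus the main term in \eqref{full} is $4^J\chi_\sigma^m\phi$ if $\sigma_1=\dots=\sigma_m=\sigma$, and zero otherwise. We set $\kappa_\sigma=4^J\la w,\chi_\sigma^m\phi\ra$.

\emph{Truncation.} We have $\|\psi_\sigma^0\|_{H^{n+1}}\leq\omega_{2J}^{n+2}$ for large $\lambda$. Let $L=\lceil\omega_{2J}^{n(n+4)}\rceil$ and $\psi_\sigma=\pr_L\psi^0_\sigma$. By \eqref{weyl} and the embedding $H^n\subset L^\infty$, $\|\psi_\sigma-\psi_\sigma^0\|_\infty\leq R^{-1}$. By \eqref{wordnorm}, estimate \eqref{full} remains true for the $\psi_\sigma$, with a larger $C$. Now \eqref{diag} follows from \eqref{sizes}.
\end{proof}

Define the moderate sequences
\[
\alpha=N^{-1}\exp\bigl(-C_q\log^2(L+1)\bigr),\qquad\rho=\alpha^mR^{-1/2}.
\]
The next proof uses Weyl differencing, in the probabilistic form known as decoupling; see \cite{CTV}. It eliminates $c_0$ and the part of the Gaussian series that we do not use. The price is a factor $2^{-m}$ in the exponent, which is harmless because $N$ is much larger than $2^m$.

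\begin{proposition}\label{prop:ball}
Let $c$ be given by \eqref{c}. For large $\lambda$ and every $w\in\mathcal K_\lambda$,
\[
\mathbf P\Bigl(\max_{\sigma\in\Sigma}|\la w,U_\sigma(c)\phi\ra|\leq\rho\Bigr)\leq2\exp(-2^{-m}N).
\]
\end{proposition}
\begin{proof}
Take the $\psi_\sigma$ of Lemma \ref{lem:diag}. By \eqref{q}, for large $\lambda$,
\[
m\alpha^2\sum_\sigma\|\psi_\sigma\|_{L^2(\M)}^2\leq CJ^3N\alpha^2\leq\min_{j\leq L}q_j^2 .
\]
Hence the covariance of $\sum_{j\leq L}q_j\gamma_je_j$ dominates $m\alpha^2\sum_\sigma\psi_\sigma\otimes\psi_\sigma$ on $\mathcal E_L$. It follows that $c$ has the same law as
\[
c'+Y_1+\dots+Y_m,\qquad Y_l=\alpha\sum_\sigma\gamma_{l\sigma}\psi_\sigma,
\]
where the $\gamma_{l\sigma}$ are independent standard Gaussian variables and $c'$ is an independent random bounded function.

Let $\mathcal S$ be the set of bounded functions $c$ with $\max_\sigma|\la w,U_\sigma(c)\phi\ra|\leq\rho$. Let $Y_l^0,Y_l^1$ be independent copies of $Y_l$. Apply the Cauchy--Schwarz inequality $m$ times, duplicating one variable $Y_l$ each time. This gives
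\begin{equation}\label{box}
\mathbf P(c\in\mathcal S)^{2^m}\leq\mathbf P\Bigl(c'+\sum_lY_l^{\iota_l}\in\mathcal S\ \text{ for all }\iota\in\{0,1\}^m\Bigr).
\end{equation}
Write $\widetilde Y_l=Y_l^1-Y_l^0=\alpha\sum_\sigma\eta_{l\sigma}\psi_\sigma$. The $\eta_{l\sigma}$ are independent centered Gaussian variables of variance $2$. By multilinearity,
\[
\sum_{\iota\in\{0,1\}^m}(-1)^{m-|\iota|}\,U_\sigma\Bigl(c'+\sum_lY_l^{\iota_l}\Bigr)=\sum_{\pi}U_\sigma(\widetilde Y_{\pi(1)},\dots,\widetilde Y_{\pi(m)}),
\]
where $\pi$ runs over the permutations of $\{1,\dots,m\}$.

Suppose that the event on the right of \eqref{box} occurs and that $|\eta_{l\sigma}|\leq N$ for all $l$ and $\sigma$. Apply the last identity to $\phi$, pair it with $w$, and use \eqref{diag}. For every $\sigma$ we get
\[
m!\,\alpha^m|\kappa_\sigma|\prod_l|\eta_{l\sigma}|\leq2^m\rho+m!\,\alpha^mN^{2m}R^{-1/2}.
\]
By \eqref{sizes}, this implies
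\[
\prod_l|\eta_{l\sigma}|\leq2N^{2m+3n}R^{-1/2}\leq(4m)^{-m}.
\]
So, for every $\sigma$, there is an $l$ with $|\eta_{l\sigma}|\leq1/(4m)$. These $N$ events are independent, and each has probability at most $1/(4\sqrt\pi)<e^{-1}$. Moreover,
\[
\mathbf P\bigl(\max_{l,\sigma}|\eta_{l\sigma}|>N\bigr)\leq2mNe^{-N^2/4}\leq e^{-N}.
\]
The right side of \eqref{box} is therefore at most $2e^{-N}$.
\end{proof}

We can now state the main estimate.

\begin{theorem}\label{thm:interp}
Assume \eqref{H} and let $\phi$ be admissible. There is a moderate sequence $X_\lambda$ such that, for almost every $c$, all integers $\lambda\geq\lambda_0(c)$ and all $u\in H$,
\begin{equation}\label{interp}
\|P_{1/\lambda}^*u\|\leq\tfrac14\|u\|+X_\lambda\max_{\sigma\in\Sigma}\bigl|\la u,P_{1/\lambda}U_\sigma(c)\phi\ra\bigr| .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{sizes}, $2^{-m}N\geq\lambda^{A_0+1}$ for large $\lambda$. Apply Proposition \ref{prop:ball} at each point of the net of Lemma \ref{lem:net}. By the Borel--Cantelli lemma, for almost every $c$ and all large $\lambda$, we have $\max_\sigma|\la w,U_\sigma(c)\phi\ra|>\rho$ on the whole net.

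For fixed $c$ and large $\lambda$, \eqref{wordnorm} gives $e^{-\lambda}\|U_\sigma(c)\phi\|\leq\rho/2$. Hence the maximum is at least $\rho/2$ on all of $\mathcal K_\lambda$. If $\|u\|=1$, then either $\|P^*_{1/\lambda}u\|<\frac14$ or $P_{1/\lambda}^*u\in\mathcal K_\lambda$. In both cases \eqref{interp} holds with $X_\lambda=2\rho^{-1}\sup_{t\leq1}\|P_t\|$.
\end{proof}

\section{Controllability results}

From now on constants may also depend on $c$ and $g$. We first pass from an interpolation inequality to observability. The argument is a version of the iteration of Lebeau and Robbiano \cite{LR}, run on the adjoint equation as in \cite{Mil10}.

\begin{proposition}\label{prop:iter}
Let $c\in L^\infty(D)$ and $\theta\in(0,1)$. There is $C_0$ with the following property. Suppose that $\Lambda\geq C_0$, $r>0$, and
\begin{equation}\label{step}
\|P^*_{1/\lambda}u\|\leq\tfrac13\|u\|+e^{\lambda^\theta}[u]_r\qquad\text{for all $u\in H$ and all integers }\lambda\geq\Lambda .
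\end{equation}
Then, for $T\geq r+C_0\Lambda^{\theta-1}$, every solution of \eqref{FSDE} satisfies
\[
\E\|y(T)\|^2\leq\exp\bigl(C_0(T+\Lambda^\theta)\bigr)\,[u]_T^2 .
\]
\end{proposition}
\begin{proof}
Let $Y(t)=\E\|y(t)\|^2$. It\^o's isometry and Gronwall's lemma give $Y(t+\tau)\leq Ce^{C\tau}Y(t)$ and, for $\tau\leq1$,
\[
Y(t+\tau)\leq\E\|P^*_\tau y(t)\|^2+C\tau Y(t).
\]
The equation is autonomous, so the Markov property gives
\[
\E\,[y(t)]_r^2=\E\int_t^{t+r}\la y,g\ra^2\leq[u]_T^2\qquad(t+r\leq T).
\]
Apply \eqref{step} to $y(t)$, square, and take expectations. If $C_0$ is large, then for $\lambda\geq\Lambda$ and $t\leq T-r$,
\begin{equation}\label{rec}
Y(t+1/\lambda)\leq\tfrac13Y(t)+2e^{2\lambda^\theta}[u]_T^2 .
\end{equation}

For $j\geq j_0=\lceil4\Lambda^\theta\rceil$, set $\lambda_j=\lceil(j/4)^{1/\theta}\rceil$ and $t_j=\sum_{i\geq j}1/\lambda_i$. Then $\lambda_j\geq\Lambda$, $\lambda_j^\theta\leq j/4+1$, and $t_{j_0}\leq C\Lambda^{\theta-1}\leq T-r$. By \eqref{rec},
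\[
Y(t_j)\leq\tfrac13Y(t_{j+1})+2e^{2+j/2}[u]_T^2 .
\]
Since $Y$ is bounded on $[0,T]$ and $e^{1/2}<3$, iteration yields $Y(t_{j_0})\leq Ce^{j_0/2}[u]_T^2$. Finally, $Y(T)\leq Ce^{CT}Y(t_{j_0})$.
\end{proof}

Let $\zeta$ be a chain of duration $r$ and size $S$. The operator $P_{1/\lambda}F_0$ is a filter with the same size as $F_0$. Hence, for large $\lambda$, $P_{1/\lambda}U_\sigma(c)\zeta$ is a chain of duration at most $r+1/\lambda+m/R\leq r+2/\lambda$. Lemma \ref{lem:chain} gives
\begin{equation}\label{wordobs}
|\la u,P_{1/\lambda}U_\sigma(c)\zeta\ra|\leq X'_\lambda\,S\,[u]_{r+2/\lambda},
\end{equation}
where $X'_\lambda=(2\tau_{2J}^{-1/2})^m$ is moderate.

\begin{proof}[Proof of Theorem \ref{thmC}(i)]
Let $c$ satisfy the conclusion of Theorem \ref{thm:interp}, and let $T>T_0$. The function $\phi$ is a chain of duration $T_0$. By \eqref{interp} and \eqref{wordobs}, inequality \eqref{step} holds with $\theta=\frac12$, $r=(T+T_0)/2$ and every large $\Lambda$. Proposition \ref{prop:iter} gives \eqref{obs}.
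\end{proof}

In part (ii) we must produce $\phi$ from an arbitrary profile in a short time. Suppose that $\LL$ is self-adjoint. By \eqref{H}, $P_t$ is compact. Let $\mu_1<\mu_2<\cdots$ be the distinct eigenvalues of $-\LL$, and let $\Pi_i$ be the eigenprojections. We approximate them by the classical device of Chebyshev acceleration.

\begin{lemma}\label{lem:cheb}
For each $i$ there is $C_i$ such that, for $0<\varepsilon\leq\delta\leq1$, some filter $F$ of duration $\delta$ and size at most $\exp(C_i\delta^{-1}\log^2(e/\varepsilon))$ satisfies $\|F-\Pi_i\|\leq\varepsilon$.
\end{lemma}
\begin{proof}
Let $\mathsf T_\kappa$ be the Chebyshev polynomial of degree $\kappa\geq1$, and let $h=\delta/(\kappa+i)$. Set
\[
\mathsf p(x)=\frac{\mathsf T_\kappa(xe^{h\mu_{i+1}})}{\mathsf T_\kappa(e^{h(\mu_{i+1}-\mu_i)})}\prod_{j<i}\frac{x-e^{-h\mu_j}}{e^{-h\mu_i}-e^{-h\mu_j}},\qquad
F=\mathsf p(P_h)\,\frac{\int_0^hP_t\,dt}{\int_0^he^{-t\mu_i}dt}.
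\]
Since $\deg\mathsf p=\kappa+i-1$, the operator $F$ is a filter of duration $\delta$. The absolute values of the coefficients of $\mathsf T_\kappa$ add up to at most $3^\kappa$, so its size is at most $C^\kappa h^{-i}$.

The operator $F$ is the identity on the range of $\Pi_i$ and vanishes on the lower eigenspaces. On the higher ones we use $|\mathsf T_\kappa|\leq1$ on $[0,1]$, together with $\mathsf T_\kappa(1+x)\geq\frac12(1+\sqrt{2x})^\kappa$ for $x\geq0$. We find
\[
\|F-\Pi_i\|\leq Ch^{-i}\exp\bigl(-\sqrt{\kappa\delta}/C\bigr).
\]
Take $\kappa=\lceil A\delta^{-1}\log^2(e/\varepsilon)\rceil$. Then $h^{-1}\leq CA\varepsilon^{-4}$, and both claims hold for a large constant $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}(ii)]
Let $c$ satisfy the conclusion of Theorem \ref{thm:interp} for the eigenfunction $\phi$. This condition does not involve $g$.

Given $g\neq0$, choose $i_0$ with $u_0=\Pi_{i_0}g\neq0$. For large $\lambda$ we have $\|P_{1/\lambda}u_0\|>\frac14\|u_0\|$. Hence \eqref{interp} gives one word with $\la u_0,U_\sigma(c)\phi\ra\neq0$. Expand its filters in eigenprojections, one at a time. We obtain indices $i_1,\dots,i_{l-1}$ with
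\[
\la g,\Pi_{i_0}\,c\,\Pi_{i_1}\cdots c\,\Pi_{i_{l-1}}\,c\,\phi\ra\neq0 .
\]
Let $\Pi_{i_l}$ be the projection onto $\R\phi$. It is an eigenprojection because the eigenvalue is simple. By transposition,
\begin{equation}\label{reach}
\Pi_{i_l}\,c\,\Pi_{i_{l-1}}\cdots c\,\Pi_{i_0}g=\kappa_*\phi,\qquad\kappa_*\neq0 .
\end{equation}
These indices are fixed from now on.

Let $\eta\in(0,\frac16)$ and $\theta=\frac12+3\eta$. For large $\lambda$, replace each projection in \eqref{reach} by the filter of Lemma \ref{lem:cheb} with duration $\lambda^{-1/2}/(l+1)$ and error $e^{-\lambda^\eta}$, and divide by $\kappa_*$. We obtain a chain $\zeta$ of duration $\lambda^{-1/2}$ and size at most $\exp(C\lambda^{1/2+2\eta})$, with $\|\zeta-\phi\|\leq Ce^{-\lambda^\eta}$. Since $X_\lambda$ is moderate, \eqref{wordnorm} gives, for large $\lambda$,
\[
X_\lambda\|P_{1/\lambda}U_\sigma(c)(\zeta-\phi)\|\leq\tfrac1{12}.
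\]
Together with \eqref{interp} and \eqref{wordobs}, this yields
\[
\|P_{1/\lambda}u\|\leq\tfrac13\|u\|+e^{\lambda^\theta}[u]_{2\lambda^{-1/2}}
\]
for all large $\lambda$ and all $u\in H$.

For $T\leq1$, apply Proposition \ref{prop:iter} with $r=T/2$ and $\Lambda=AT^{-1/(1-\theta)}$. Since $1/(1-\theta)>2$, its hypotheses hold for a large $A$ independent of $T$. Hence $C_T\leq\exp(CT^{-\theta/(1-\theta)})$, and $\theta/(1-\theta)\to1$ as $\eta\to0$. Observability at time $1$ implies observability at all later times.
\end{proof}

\section{Controllability of hypoelliptic and boundary degenerate equations}

\subsection{Hypoelliptic equations}
Under \eqref{Hor}, the diffusion $\xi^x_t$ has a transition density $p_t(x,x')$ that is smooth on $(0,\infty)\times\M\times\M$ \cite{Hor,IK}. Let $P^0_t$ be its semigroup. For $u\geq0$,
\begin{equation}\label{compare}
e^{-t\|b\|_\infty}P_t^0u\leq P_tu\leq e^{t\|b\|_\infty}P_t^0u ,
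\end{equation}
and the same holds for the adjoints. By Lemma \ref{lem:hor}, \eqref{H} holds for both $P_t$ and $P_t^*$.

\begin{proof}[Proof of Theorem \ref{thmA}]
A scalar control with profile $\one_\OO$ is a distributed control, so (a) implies (b).

\emph{(b) implies (c).} Suppose that (c) fails at $x_0$. Then $p_t(x_0,x')=0$ for almost every $(t,x')\in(0,T)\times\OO$. Solve \eqref{FSDE} with $u=p_\varepsilon(x_0,\cdot)$, where $0<\varepsilon\leq1$. By \eqref{dom}, \eqref{compare} and the Chapman--Kolmogorov identity,
\[
\E\int_0^T\!\!\int_\OO y^2\leq C\int_T^{T+\varepsilon}\!\!\int_\OO p_t(x_0,x')^2\,dx'\,dt\leq C\varepsilon .
\]
On the other hand, $\int_\M P_T^*u\geq e^{-T\|b\|_\infty}$. By \eqref{mean}, $\E\|y(T)\|^2$ is bounded below independently of $\varepsilon$. Thus \eqref{obs} fails, for every bounded $c$.

\emph{(c) implies (a).} For rational $0<t_0<T_0$, let
\[
\phi_{t_0,T_0}=\int_{t_0}^{T_0}P_t\one_\OO\,dt\in H^s .
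\]
Almost every $c$ satisfies the conclusion of Theorem \ref{thmC}(i) for all the admissible members of this countable family. Fix such a $c$, and let $T$ satisfy (c).

The function $(t,x)\mapsto P^0_t\one_\OO(x)$ is continuous for $t>0$ and nonnegative. For each $x$ it is positive at some $t\in(0,T)$. By compactness of $\M$, there are rational numbers $0<t_0<T_0<T$ such that $\int_{t_0}^{T_0}P_t^0\one_\OO\,dt$ has a positive minimum on $\M$. By \eqref{compare}, $\phi_{t_0,T_0}$ is admissible, and (a) follows.
\end{proof}

\subsection{Boundary degeneracy}
Let $d_0=\dist(\cdot,\partial D)$, so that $d_0\leq d$.

\begin{proof}[Proof of Theorem \ref{thmB}]
\emph{The case $K<2$.} Hypothesis \eqref{H} holds by Lemma \ref{lem:deg}. By Theorem \ref{thmC}(ii), it suffices to show that the lowest eigenvalue $\mu_1$ of $-\LL$ is simple and has an admissible eigenfunction.

Let $\phi$ be an eigenfunction for $\mu_1$. Then $|\phi|\in V$ also minimizes the Rayleigh quotient, so it is a nonnegative weak solution of
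\[
\operatorname{div}(a\nabla|\phi|)+(b+\mu_1)|\phi|=0 .
\]
On a ball $B(x,r)$ with $r=d_0(x)/2$, the function $d$ is comparable to $d(x)$. Rescale to the unit ball and normalize the matrix by $d(x)^K$. The equation becomes uniformly elliptic, with a potential bounded by $Cr^2d(x)^{-K}\leq C$. Harnack's inequality \cite[Theorem 8.20]{GT} therefore holds on $B(x,r/4)$ with a constant independent of $x$.

As $D$ is connected, $|\phi|>0$ in $D$. Since $\phi$ is continuous in $D$, it has one sign. Two such functions cannot be orthogonal, so $\mu_1$ is simple. In a Lipschitz domain, each point $x$ is joined to a fixed point by a chain of at most $C\log(2+1/d_0(x))$ of these balls. Hence $|\phi|\geq C^{-1}d_0^A$ for some $A>0$, and $|\phi|^{-\beta}$ is integrable for $\beta<1/A$. Also $\phi\in H^s$ by \eqref{H}, so $\phi$ is admissible.

\emph{The case $K\geq2$.} For small $r$, the set $D\cap\{d<r\}$ contains a ball of radius $r/C$. Let $u_r\geq0$ be a rescaled smooth bump supported in it, with $\|u_r\|=1$. Then $\mathfrak a(u_r)\leq C$. By Jensen's inequality for the spectral measure,
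\begin{equation}\label{lower}
\|P_Tu_r\|\geq\la P_Tu_r,u_r\ra\geq e^{-T\mathfrak a(u_r)}\geq e^{-CT}.
\end{equation}
The Lipschitz weight $w=\max(d/r,1)$ equals $1$ on the support of $u_r$. It satisfies $a\nabla w\cdot\nabla w\leq Cw^2$, uniformly in $r$. Consequently
\[
\frac d{dt}\|wP_tu_r\|^2\leq2\int_D(a\nabla w\cdot\nabla w+bw^2)(P_tu_r)^2\leq C\|wP_tu_r\|^2 .
\]
If $\dist(\OO,\Gamma)>0$, it follows that $\|P_tu_r\|_{L^2(\OO)}\leq Cr$ for $t\leq T$. The semigroup preserves positivity, so by \eqref{dom} the distributed observation tends to zero with $r$.

For a profile $g$, \eqref{dom} and Minkowski's inequality give
\[
[u_r]_T^2\leq C\int_0^T\la u_r,P_t|g|\ra^2dt .
\]
This tends to zero because $u_r\rightharpoonup0$ in $H$. In both cases \eqref{mean} and \eqref{lower} contradict \eqref{obs}.
\end{proof}

\subsection{The exceptional coefficients}
Let
\[
\LL=\partial_1^2+(\sin^2x_1\,\partial_2)^2\quad\text{on }\mathbb T^2,\qquad\OO=\{\pi/4<x_1<3\pi/4\}.
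\]
The two vector fields are bracket generating. By Theorem \ref{thmA}, almost every $c$ gives null controllability in every time. In the sense of Baire category the opposite is true. The proof adapts the concentration argument of \cite{BCG}.

\begin{proposition}\label{meagre}
For this operator, the set of $c\in C^\infty(\mathbb T^2)$ for which \eqref{BSDE} is null controllable in some time by a distributed control in $\OO$ is meagre. It contains no trigonometric polynomial.
\end{proposition}
\begin{proof}
Let $c$ be a trigonometric polynomial. Write $y=\sum_{j\in\mathbb Z}y_j(x_1)e^{\mathrm ijx_2}$; inequality \eqref{obs} extends to complex data by linearity. For $|x_1|\leq\pi$ and a large integer $\kappa$, set
\[
\varrho(x_1)=\min\Bigl(\frac12,\int_0^{|x_1|}\sin^2t\,dt\Bigr),\qquad
\Theta_j(x_1)=\frac12\max\Bigl(\min\bigl(|j-\kappa|,\tfrac\kappa2\bigr),\,\kappa\varrho(x_1)\Bigr),
\]
and $\|y\|_\Theta^2=\sum_j\int e^{2\Theta_j}|y_j|^2dx_1$.

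The function $\Theta_j$ is constant unless $|j-\kappa|<\kappa/2$. Hence $|\Theta_j'|\leq|j|\sin^2x_1$ for all $j$, and
\[
\operatorname{Re}\la\LL y,y\ra_\Theta\leq\sum_j\int\bigl(|\Theta_j'|^2-j^2\sin^4x_1\bigr)e^{2\Theta_j}|y_j|^2dx_1\leq0 .
\]
Since $|\Theta_j-\Theta_{j'}|\leq|j-j'|/2$, multiplication by $c$ is bounded for $\|\cdot\|_\Theta$, uniformly in $\kappa$. Thus $\E\|y(t)\|_\Theta^2\leq e^{Ct}\|u\|_\Theta^2$.

Take $u=\kappa^{1/6}\chi(\kappa^{1/3}x_1)e^{\mathrm i\kappa x_2}$, with a fixed $\chi\in C_c^\infty(-1,1)$ such that $\|u\|=1$. Then $\|u\|_\Theta\leq C$ and $-\la\LL u,u\ra\leq C\kappa^{2/3}$. On $\OO$ we have $\Theta_j\geq\kappa/C$ for all $j$. Using \eqref{mean} and Jensen's inequality as in \eqref{lower}, we get
\[
\E\int_0^T\!\!\int_\OO|y|^2\leq Ce^{CT-\kappa/C},\qquad\E\|y(T)\|^2\geq e^{-CT\kappa^{2/3}} .
\]
So \eqref{obs} fails for every $T$.

For positive integers $T$ and $A$, the set of $c$ satisfying \eqref{obs} with $C_T=A$ is closed in $C^\infty$, because $y$ depends continuously on $c\in L^\infty$. It contains no trigonometric polynomial, so it has empty interior. The set in the statement is the union of these countably many sets.
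\end{proof}

\section{Conclusion}
For autonomous backward equations and almost every noise coefficient, null controllability follows from two properties of the deterministic semigroup. One is the polynomial smoothing hypothesis \eqref{H}. The other is the spreading of the control profile over the domain. For H\"ormander operators on closed manifolds this gives a necessary and sufficient condition, and with it the exact minimal time. For power-type boundary degeneracy it shows that $K=2$ is the threshold in every dimension, even for measurable matrices.

The proof uses in an essential way that each chaos is a polynomial in $c$, and it does not cover adapted coefficients. It says nothing about the control of forward equations, where a smooth space-dependent noise can destroy null controllability by a drift control \cite{HL}. We do not know whether $\varepsilon$ can be removed from the cost estimate.

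\section{Appendix}
We verify \eqref{H} for the operators of Theorems \ref{thmA} and \ref{thmB}.

\begin{lemma}\label{lem:hor}
Under the assumptions of Theorem \ref{thmA}, there are $s$ and $p$ such that \eqref{H} holds, and also holds with $P_t$ and $P_t^*$ exchanged.
\end{lemma}
\begin{proof}
By \eqref{Hor} and H\"ormander's subelliptic estimate \cite{Hor}, there is $s_0\in(0,1)$ such that
\begin{equation}\label{sub}
\|w\|_{H^{s_0}(\R\times\M)}\leq C\bigl(\|(\partial_t-\LL_0)w\|_{L^2}+\|w\|_{L^2}\bigr),\qquad w\in C_c^\infty((0,1)\times\M).
\end{equation}

The semigroup $P_t^0$ preserves smooth functions and is bounded on $L^2$ and on $H^{s_0}$ for $t\leq1$. To see the latter, let $\mathsf D=(1-\Delta)^{s_0/2}$. Then $\mathsf D\LL_0\mathsf D^{-1}=\LL_0+\sum_{j\geq1}R_jX_j+R_0$, with pseudodifferential operators $R_j$ of order zero. The extra terms are absorbed by the inequality $\la\LL_0u,u\ra\leq-\frac12\sum_{j\geq1}\|X_ju\|^2+C\|u\|^2$.

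For smooth $u$ and $t\leq1$, apply \eqref{sub} to $w(\tau)=\chi(\tau/t)P^0_\tau u$, with a fixed nonzero $\chi\in C_c^\infty(0,1)$. We obtain
\[
t\,\|P_t^0u\|^2_{H^{s_0}}\leq C\int_0^t\chi(\tau/t)^2\|P_\tau^0u\|_{H^{s_0}}^2d\tau\leq Ct^{-1}\|u\|^2 .
\]
By interpolation, $\|P^0_tu\|_{H^s}\leq Ct^{-1/2}\|u\|$ with $s=s_0/2$. Interpolating $\|u-P^0_tu\|\leq Ct\|u\|_{H^2}$ with the $L^2$ bound gives $\|u-P_t^0u\|\leq Ct^{s/2}\|u\|_{H^s}$. Both estimates pass to $P_t$ through the formula $P_t=P_t^0+\int_0^tP^0_{t-\tau}\,b\,P_\tau\,d\tau$.

Finally, $\LL_0^*=\sum_{j\geq1}X_j^2-X_0+\sum_{j\geq1}f_jX_j+f_0$ with smooth functions $f_j$. Its vector fields also satisfy \eqref{Hor}, as one sees by changing $t$ into $-t$. The same argument therefore applies to the adjoints.
\end{proof}

\begin{lemma}\label{lem:deg}
The operator of Theorem \ref{thmB} satisfies \eqref{H} when $K<2$.
\end{lemma}
\begin{proof}
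Let $K'=\max(K,1)$ and $0<s<1-K'/2$. We first show that
\begin{equation}\label{embed}
\|u\|_{H^s(D)}^2\leq C\int_D\bigl(d_0^{K'}|\nabla u|^2+u^2\bigr),\qquad u\in V.
\end{equation}
By a partition of unity, we may assume that $D$ is a Lipschitz epigraph. There is then an open cone of unit vectors $e$ such that $x+te\in D$ and $d_0(x+te)\geq t/C$ for all $x\in D$ and $t>0$. By the Cauchy--Schwarz inequality,
\[
|u(x+he)-u(x)|^2\leq\frac{h^{2-K'}}{2-K'}\int_0^ht^{K'-1}|\nabla u(x+te)|^2dt .
\]
Integrate in $x$ and put $x'=x+te$, noting that $t\leq Cd_0(x')$. This gives
\[
\int_D|u(x+he)-u(x)|^2dx\leq Ch^{2-K'}\int_Dd_0^{K'}|\nabla u|^2 .
\]
Every $\xi\in\R^n$ is a difference $\xi'-\xi''$ of two vectors of the cone with length at most $C|\xi|$. Comparing both $u(x)$ and $u(x+\xi)$ with $u(x+\xi')$, we get
\[
\int_{D\cap(D-\xi)}|u(x+\xi)-u(x)|^2dx\leq C|\xi|^{2-K'}\int_Dd_0^{K'}|\nabla u|^2 .
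\]
Integration against $|\xi|^{-n-2s}d\xi$ over $|\xi|\leq1$ proves \eqref{embed}.

Since $s<\frac12$ and $D$ is Lipschitz, extension by zero is bounded on $H^s(D)$, and $H^s(D)=[L^2(D),H_0^1(D)]_s$; see \cite{JK}. As $d_0^{K'}\leq Cd^K\leq C$, we have continuous inclusions $H^1_0(D)\subset V\subset H^s$. For $t\leq1$, the spectral theorem gives
\[
\|P_tu\|_V\leq Ct^{-1/2}\|u\|,\qquad\|u-P_tu\|\leq Ct^{1/2}\|u\|_V .
\]
The first inequality yields the first part of \eqref{H}. Restricting the second to $H_0^1(D)$ and interpolating with the $L^2$ bound yields $\|u-P_tu\|\leq Ct^{s/2}\|u\|_{H^s}$. So \eqref{H} holds with $p=2/s$.
\end{proof}

\end{document}
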